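# RESAMPLING: STRONG CONSISTENCY AND EFFICIENCY

Claude

*Autonomous unpublished manuscript*

Putter and van Zwet showed that substituting a $\sqrt N$-Hellinger-consistent estimator in any consistently estimable sequence of continuous functionals gives a consistent estimator outside a set of the first category. We ask which estimators have this property when consistency is understood in the almost sure sense.

For smooth parametric models we give a necessary and sufficient condition. An efficient one-step estimator satisfies it, whereas a symmetric, asymptotically normal estimator whose variance exceeds the information bound on an open set does not. For normal data, therefore, the parametric bootstrap based on the sample mean has the property and the one based on the median lacks it. For the one-step estimator and distributions of statistics, the exceptional set is also Lebesgue null. For general continuous functionals no consistent estimator achieves this. Finally, in a one-parameter family of densities with jumps, the theorem of Putter and van Zwet applies but no estimator has the almost sure property.

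## 1. Strongly consistent substitution estimators

Let $\Theta\subset\mathbb R^d$ be open and let $\mathscr P=\{P_\theta:\theta\in\Theta\}$ be a family of distributions on $(\mathscr X,\mathscr A)$, with jointly measurable densities $p_\theta$ relative to a $\sigma$-finite measure $\mu$. Write $s_\theta=p_\theta^{1/2}$. The Hellinger distance is $H(P_t,P_\theta)=\|s_t-s_\theta\|_2$, the norm being that of $L_2(\mu)$. We assume that $\theta\mapsto P_\theta$ is a homeomorphism onto $(\mathscr P,H)$, so that category means the same in $\Theta$ and in $\mathscr P$. The observations $X_1,X_2,\ldots$ are i.i.d., and $P_\theta$ also denotes the law of the entire sequence.

A sequence of maps $\tau_N$ from $\Theta$ to a metric space $(\mathscr R,r)$ is *strongly estimable* if there are estimators $T_N=t_N(X_1,\ldots,X_N)$ with

$$r(T_N,\tau_N(\theta))\to0\quad P_\theta\text{-a.s., for every }\theta\in\Theta.\tag{1.1}$$

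An estimator $\hat\theta_N$ with values in $\Theta$ gives rise to the substitution estimator $\tau_N(\hat\theta_N)$, which is strongly consistent at $\theta$ if

$$r(\tau_N(\hat\theta_N),\tau_N(\theta))\to0\quad P_\theta\text{-a.s.}\tag{1.2}$$

Theorem 1.4 of Putter and van Zwet (1996) concerns the same two statements in probability. If the $\tau_N$ are continuous and $H(P_{\hat\theta_N},P_\theta)=O_{P_\theta}(N^{-1/2})$ for every $\theta$, then the first statement implies the second outside a set of the first category. Only the rate of $\hat\theta_N$ matters.

Those authors note that much of the bootstrap literature deals with strong consistency, which they do not pursue. Their first three theorems carry over to it with the same proofs. We shall see that the fourth does not.

DEFINITION. The estimator $\hat\theta_N$ is *strongly universal* if for every strongly estimable sequence of continuous maps $\tau_N$, (1.2) holds for all $\theta$ outside a set of the first category, which may depend on the sequence.

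We call the model *smooth* if the following statements hold for some $\gamma\in(0,1]$:

(S1) The map $\theta\mapsto s_\theta\in L_2(\mu)$ has a derivative $\frac12\dot\ell_\theta s_\theta$ which is locally Hölder continuous of order $\gamma$.

(S2) The matrix $I_\theta=E_\theta\dot\ell_\theta\dot\ell_\theta'$ is nonsingular and $E_\theta|\dot\ell_\theta|^{2+\gamma}$ is locally bounded.

This covers exponential families of full rank and the Cauchy, logistic and Laplace location families. Put $\|z\|_\theta=(z'I_\theta z)^{1/2}$ and, for $k=0,1,\ldots$,

$$J_k=\{N:2^k\le N<2^{k+1}\},\qquad M_k(\theta)=\max_{N\in J_k}\sqrt N\,\|\hat\theta_N-\theta\|_\theta .$$

Numbers $\rho_k\in[0,\infty]$ form an *upper sequence* if $\sum_k\exp(-\rho_k^2/2)<\infty$. We call $\hat\theta_N$ *strongly efficient at $\theta$* if for every upper sequence,

$$\sup_k\,(M_k(\theta)-\rho_k)<\infty\quad P_\theta\text{-a.s.}\tag{1.3}$$

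The choice $\rho_k^2=(2+\varepsilon)\log(k+1)$ shows that (1.3) implies the upper half of the law of the iterated logarithm, with the constant given by the Fisher information. Since $\rho_k$ may be infinite for most $k$, it also constrains every subsequence of sample sizes.

**THEOREM 1.1.** *In a smooth model, an estimator is strongly universal if and only if it is strongly efficient at every $\theta$ outside a set of the first category.*

The next theorem relates (1.3) to efficiency in the usual sense. An estimator is *symmetric* if it is invariant under permutations of $X_1,\ldots,X_N$.

**THEOREM 1.2.** *Suppose that the model is smooth.*

(i) *An estimator is strongly efficient at $\theta$ if*

$$\hat\theta_N=\theta+\frac1N\sum_{i=1}^NI_\theta^{-1}\dot\ell_\theta(X_i)+O(N^{-1/2})\quad P_\theta\text{-a.s.}\tag{1.4}$$

*There exists an estimator satisfying* (1.4) *for every $\theta$, and hence a strongly universal estimator.*

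(ii) *If $\hat\theta_N$ is symmetric and strongly universal, then for every $\theta$ in a dense open set there is a $B<\infty$ such that*

$$\limsup_NP_\theta\big(\sqrt N\,\|\hat\theta_N-\theta\|_\theta>x+B\big)\le2e^{-x^2/2}\quad\text{for all }x\ge0.\tag{1.5}$$

*At such a point, a normal limit law of $\sqrt N(\hat\theta_N-\theta)$ must have covariance matrix at most $I_\theta^{-1}$. For a limit law of the form $\mathscr N(0,I_\theta^{-1})*\nu$, the distribution $\nu$ must have bounded support.*

Thus the noise in the convolution theorem of Hájek (1970) is harmless if it is almost surely bounded, and for symmetric estimators its law has to have bounded support. By Taylor expansion and the law of the iterated logarithm, a strongly consistent root of the likelihood equation satisfies (1.4) under Cramér's conditions, provided the second derivatives of $\log p_\theta$ have finite variance.

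Putter and van Zwet mention that their theorem has parametric analogues with a Lebesgue null exceptional set [cf. Putter (1994)]. For strong consistency, this depends on the functional. Call $\tau_N$ *$\sqrt N$-equicontinuous* if for every compact $K\subset\Theta$ and $\varepsilon>0$ there is a $\delta>0$ such that $r(\tau_N(t),\tau_N(t'))\le\varepsilon$ for all $N$ and all $t,t'\in K$ with $|t-t'|\le\delta N^{-1/2}$.

**THEOREM 1.3.** (i) *Suppose that the model is smooth and that $\hat\theta_N$ is strongly efficient at Lebesgue almost every $\theta$. If $\tau_N$ is strongly estimable and $\sqrt N$-equicontinuous, then* (1.2) *holds for almost every $\theta$.*

(ii) *Whether or not the model is smooth, for every consistent $\hat\theta_N$ there are continuous maps $\tau_N:\Theta\to[0,1]$ such that $\tau_N(\theta)\to0$ for every $\theta$, while for almost every $\theta$,*

$$\limsup_N\tau_N(\hat\theta_N)>0\quad P_\theta\text{-a.s.}$$

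The sequence in (ii) is strongly estimable by $T_N=0$. Hence sets of the first category cannot be replaced by null sets in the definition of strong universality.

Without smoothness, a strongly universal estimator need not exist.

**THEOREM 1.4.** *Let $a>b>0$ with $a+b=2$, and let $\Theta=(0,\frac12)$. Let $p_\theta$ equal $a$ on $[\theta,\theta+\frac12)$ and $b$ on the rest of $[0,1]$. This model admits a $\sqrt N$-Hellinger-consistent estimator. However, for every estimator $\hat\theta_N$ there is a strongly estimable sequence of continuous maps $\tau_N:\Theta\to[0,1]$ such that for all $\theta$ outside a set of the first category,*

$$\limsup_N|\tau_N(\hat\theta_N)-\tau_N(\theta)|=1\quad P_\theta\text{-a.s.}$$

Section 2 interprets these results for the bootstrap and discusses earlier work. Section 3 contains examples. Theorems 1.1 and 1.2 are proved in Sections 4–6, and Theorems 1.3 and 1.4 in Sections 7 and 8.

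## 2. The bootstrap

Let $\tau_N(\theta)$ be the law under $P_\theta$ of $Y_N=y_N(X_1,\ldots,X_N;\theta)$, which takes values in a separable metric space, and let $r$ be the Prohorov metric. Then $\tau_N(\hat\theta_N)$ is the parametric bootstrap. These laws are $\sqrt N$-equicontinuous in a smooth model if $Y_N$ is a statistic, or if $Y_N=\sqrt N(W_N-g(\theta))$ for a Euclidean statistic $W_N$ and a locally Lipschitz $g$; see (4.1).

For such $Y_N$, suppose that some method estimates $\tau_N(\theta)$ strongly consistently. Then so does the bootstrap based on an estimator satisfying (1.4) everywhere, except on a set which is both null and of the first category. No limit distribution is needed.

The negative results also apply to the bootstrap, since a number in $[0,1]$ may be identified with a degenerate law. In Theorem 1.4, and in Theorem 1.1 for strongly consistent $\hat\theta_N$, failure even occurs for the law of a bounded statistic (Remark 6.1). These statistics are constructed for the purpose, and their failure sets are large in the sense of category. We do not claim that they have positive measure.

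Beran (1997) characterized convergence in probability of the parametric bootstrap at a given point by local asymptotic equivariance, in a setting with limit laws. Giné and Zinn (1989) showed that weak and strong consistency of Efron's bootstrap of the mean require different tail conditions. Whether one estimator can serve many functionals has been studied in terms of risk by Bickel and Ritov (2003), Acharya, Das, Orlitsky and Suresh (2017) and Han (2021). We know of no earlier almost sure form of the theorem of Putter and van Zwet.

Our main tool, Lemma 5.1, limits the power of tests that almost surely reject only finitely often. It descends from the bounds for tests of power one of Farrell (1964) and Robbins and Siegmund (1974), and uses the change of measure of Bahadur (1960). Kirichenko and Grünwald (2020) and Duchi and Haque (2024) give time-uniform lower bounds of order $(N^{-1}\log\log N)^{1/2}$. Ermakov (2012) gives sharp moderate deviation bounds for one sample size at a time. Here we need a bound for arbitrary sets of sample sizes that is exact up to an additive $O(N^{-1/2})$.

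The obstruction behind Theorem 1.4 is akin to the unattainability of Bahadur's bound in families that are not exponentially convex [cf. Kester and Kallenberg (1986)].

## 3. Examples

In this section $P_\theta=\mathscr N(\theta,1)$ and $\Theta=\mathbb R$.

EXAMPLE 3.1. The mean $\bar X_N$ satisfies (1.4) and is strongly universal. The median and the Hodges–Lehmann estimator are symmetric, with asymptotic variances $\pi/2$ and $\pi/3$, so they are not. The theorem of Putter and van Zwet covers all three.

Informally, the reason is as follows. Fix $\theta_0$ and a large $x$, and choose $\exp(0.4x^2)$ widely separated sample sizes. For each of them let $\tau_N(t)$ rise from $0$ to $1$ as $\sqrt N|t-\theta_0|$ increases from $0.95x$ to $x$. Under $\theta_0$, the mean enters the region $\tau_N>0$ with probability about $\exp(-0.45x^2)$ each time, so it probably never does. The median enters the region $\tau_N=1$ with probability about $\exp(-x^2/\pi)$, so it probably does at least once. Section 6 repeats such a construction along a dense sequence of points $\theta_0$.

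EXAMPLE 3.2. Let $\hat\theta_N$ be the median for $N$ in an infinite set, and the mean otherwise. Then (1.5) fails everywhere. If the set is sparse enough, the Borel–Cantelli lemma shows that $\hat\theta_N$ obeys the same law of the iterated logarithm as the mean. That law is therefore not sufficient for strong universality.

EXAMPLE 3.3. The estimator $\bar X_N+N^{-1/2}(X_1-X_2)$ has asymptotic variance $3$, yet it satisfies (1.4). Symmetry cannot be omitted from Theorem 1.2(ii).

## 4. Proof of Theorem 1.2(i)

In Sections 4–6 the model is smooth, except in Lemma 6.1. Positive constants $C$ and $c$ may change from line to line. We use the standard inequalities

$$|P^N(A)-Q^N(A)|\le\sqrt N\,H(P,Q),\qquad P^N(A)+Q^N(A^c)\ge\tfrac12\big(1-\tfrac12H^2(P,Q)\big)^{2N}.\tag{4.1}$$

Put $\psi_\theta=I_\theta^{-1/2}\dot\ell_\theta$ and $S_N=\sum_{i\le N}\psi_\theta(X_i)$. Fix $\beta$ with $1/(2+\gamma)<\beta<1/2$ and define

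$$\psi_{\theta,n}=\psi_\theta1\{|\psi_\theta|\le n^\beta\}-E_\theta\psi_\theta1\{|\psi_\theta|\le n^\beta\}.$$

Then $|\psi_{\theta,n}|\le2n^\beta$, and $E_\theta(e'\psi_{\theta,n})^2\le1$ for unit vectors $e$. Both $I_\theta$ and $\psi_\theta s_\theta$ are locally Hölder continuous of order $\gamma$. Uniformly for $\theta$ in a compact set $K$, as $t\to\theta$ and $n\to\infty$,

$$\|s_t-s_\theta-\tfrac12(t-\theta)'\dot\ell_\theta s_\theta\|_2=O(|t-\theta|^{1+\gamma}),\qquad\|(\psi_{\theta,n}-\psi_\theta)s_\theta\|_2=O(n^{-c}).\tag{4.2}$$

Call an event depending on $k$ and $\theta$ *negligible* if its $P_\theta$-probability is $O(e^{-ck})$, uniformly on $K$. By (S2), the event that $|\psi_\theta(X_i)|>2^{k\beta}$ for some $i<2^{k+1}$ is negligible. The centering term in $\psi_{\theta,n}$ is $O(n^{-\beta(1+\gamma)})=o(n^{-1/2})$. Hence, outside a negligible event,

$$\max_{n,N\in J_k}N^{-1/2}\Big|S_N-\sum_{i\le N}\psi_{\theta,n}(X_i)\Big|=o(1).\tag{4.3}$$

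**LEMMA 4.1.** *For every compact $K$ there are $C,c>0$ such that for $\theta\in K$, $k\ge0$ and $x\ge0$,*

$$P_\theta\Big(\max_{N\in J_k}N^{-1/2}|S_N|>x+C\Big)\le e^{-x^2/2}+Ce^{-ck}.$$

PROOF. It suffices to consider large $k$ and, by monotonicity, $x\le\sqrt k$. By (4.3) we may replace $S_N$ by $\bar S_N=\sum_{i\le N}\psi_{\theta,n}(X_i)$ with $n=2^k$. For a unit vector $e$, a real $m\ge n$ and $1\le y\le2\sqrt k$, Bernstein's maximal inequality gives

$$P_\theta\Big(\max_{N\le m}e'\bar S_N\ge y\sqrt m\Big)\le\exp\Big(-\frac{y^2}{2+4yn^\beta/(3\sqrt m)}\Big)\le2e^{-y^2/2}.$$

Choose at most $Cy^d$ unit vectors such that every $z\in\mathbb R^d$ satisfies $e'z\ge|z|(y+1)/(y+2)$ for one of them. Choose at most $Cy$ numbers $m\ge n$ such that every $N\in J_k$ satisfies $N\le m\le N(1+1/y)^2$ for one of them.

If $|\bar S_N|>(y+2)\sqrt N$ for some $N\in J_k$, the event above occurs for one of the chosen pairs $(e,m)$. This has probability at most $Cy^{d+1}e^{-y^2/2}$. For $y=x+C_1$ with $C_1$ a large constant, the bound is at most $e^{-x^2/2}$. □

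We now use the discretized one-step construction of Le Cam (1956).

**LEMMA 4.2.** *There is an estimator $\theta_N^*$ such that, for every compact $K$, the following event is negligible:*

$$\max_{N\in J_k}\big|\sqrt N\,I_\theta^{1/2}(\theta_N^*-\theta)-N^{-1/2}S_N\big|>1.$$

PROOF. The closed span of the densities in $L_1(\mu)$ is separable. Hence there are functions $f_i$ with $|f_i|\le2^{-i}$, $i\geq1$, whose integrals separate its points. Let $f=(f_1,f_2,\ldots)\in\ell_2$ and $g(\theta)=E_\theta f$.

The map $\theta\mapsto p_\theta\in L_1(\mu)$ is one-to-one and continuously differentiable, with injective derivative $z\mapsto z'\dot\ell_\theta p_\theta$. The same is therefore true of $g$. Consequently $|g(t)-g(\theta)|/|t-\theta|$ is bounded away from zero on compact sets. Let compact sets $K_N\subset\Theta$ eventually contain every compact subset of $\Theta$, and increase so slowly that this ratio is at least $1/\log N$ on $K_N$ for large $N$.

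Put $\bar f_N=N^{-1}\sum_{i\le N}f(X_i)$ and let $\tilde\theta_N$ minimize $|\bar f_N-g(t)|$ over the grid $K_N\cap N^{-1}\mathbb Z^d$. By the bounded differences inequality, $|\bar f_N-g(\theta)|\le N^{-1/2}\log N$ except with probability $O(N^{-2})$. For $\theta\in K$ and large $N$ we have $|g(\tilde\theta_N)-g(\theta)|\le2|\bar f_N-g(\theta)|+C/N$. So, outside a negligible event,

$$|\tilde\theta_N-\theta|\le\zeta_N:=3N^{-1/2}\log^2N\quad\text{for all }N\in J_k.$$

With $t=\tilde\theta_N$, define

$$\theta_N^*=t+I_t^{-1/2}\frac1N\sum_{i\le N}\psi_{t,N}(X_i)$$

if this point lies in $\Theta$, and $\theta_N^*=t$ otherwise.

Uniformly for $\theta\in K$ and nonrandom $t$ with $|t-\theta|\le\zeta_N$, (4.2) yields

$$E_\theta\psi_{t,N}=\int\psi_{t,N}\{2s_t(s_\theta-s_t)+(s_\theta-s_t)^2\}\,d\mu=I_t^{1/2}(\theta-t)+o(N^{-1/2}),$$

because the error is $O(\zeta_N^{1+\gamma}+\zeta_NN^{-c}+N^\beta\zeta_N^2)$. The difference $\Delta=\psi_{t,N}-\psi_{\theta,N}$ satisfies $|\Delta|\le4N^\beta$ and

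$$\|\Delta s_\theta\|_2\le2N^\beta\|s_\theta-s_t\|_2+\|\psi_{t,N}s_t-\psi_{\theta,N}s_\theta\|_2=O(N^{-c}).$$

By Bernstein's inequality, $N^{-1/2}|\sum_{i\le N}(\Delta(X_i)-E_\theta\Delta)|$ exceeds $1/2$ with probability $O(\exp(-N^c))$. The union of these events over $N\in J_k$ and the $O(N^d)$ relevant grid points $t$ is negligible.

Together with (4.3), this shows that outside a negligible event the one-step formula satisfies

$$\big|\sqrt N\,I_t^{1/2}(\theta_N^*-\theta)-N^{-1/2}S_N\big|\le\tfrac12+o(1),\qquad N\in J_k,\ t=\tilde\theta_N.$$

By Lemma 4.1 we may also assume $N^{-1/2}|S_N|\le k$. The formula then gives a point of $\Theta$, and $I_\theta^{1/2}I_t^{-1/2}$ differs from the identity by $O(\zeta_N^\gamma)$. The lemma follows. □

Write $M_k^*(\theta)$ for the block maxima of $\theta_N^*$. The two lemmas give, for $\theta\in K$ and $x\ge0$,

$$P_\theta(M_k^*(\theta)>x+C)\le e^{-x^2/2}+Ce^{-ck}.\tag{4.4}$$

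PROOF OF THEOREM 1.2(i). Lemma 4.1 with $x=\rho_k$ and the Borel–Cantelli lemma show that (1.4) implies (1.3). Likewise, Lemma 4.2 shows that $\theta_N^*$ satisfies (1.4) everywhere. It is strongly universal by Theorem 1.1. □

## 5. Proof of Theorem 1.1: sufficiency

**LEMMA 5.1.** *Fix $\theta$ and let $A_N\in\mathscr A^N$ satisfy $P_\theta(A_N\text{ infinitely often})=0$. With $\inf\emptyset=\infty$, define*

$$\rho_k=\inf\{\sqrt N\,\|t-\theta\|_\theta:\ N\in J_k,\ t\in\Theta,\ P_t(A_N)\ge3/4\}.$$

*Then $\rho_k+6$ is an upper sequence.*

PROOF. We claim that for all large integers $x$,

$$\#\{k:\rho_k<x\}\le\exp(x^2/2+4x).\tag{5.1}$$

This suffices, since the indices with $x-1\le\rho_k<x$ then contribute at most $e^{-x}$ to $\sum_k\exp(-(\rho_k+6)^2/2)$, and only finitely many indices remain.

Suppose that (5.1) fails for a large $x$, and put $m=\lceil\exp(x^2/2+3x)\rceil$. At least $(x+1)m$ indices have $\rho_k<x$. Discard the first $m$ and keep every $x$th of the others. We obtain sample sizes $N_1<\cdots<N_m$ and points $t_1,\ldots,t_m$ such that, with $u_i=\sqrt{N_i}\,I_\theta^{1/2}(t_i-\theta)$,

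$$N_1\ge2^m,\qquad N_{i+1}/N_i\ge2^{x-1},\qquad|u_i|<x,\qquad P_{t_i}(A_{N_i})\ge3/4.$$

In particular $x\le\log N_i$.

Let $y_i=N_i^{-1/2}u_i'\psi_{\theta,N_i}$. Then $E_\theta y_i=0$, $N_iE_\theta y_i^2\le x^2$ and $x^2\sup|y_i|\le1$. Let $Q_i$ have density $1+y_i$ with respect to $P_\theta$. From (4.2) and $(1+y)^{1/2}=1+y/2+O(y^2)$ we get

$$\sqrt{N_i}\,H(Q_i,P_{t_i})=O\big(x^{1+\gamma}N_i^{-\gamma/2}+xN_i^{-c}+x^2N_i^{\beta-1/2}\big).$$

This is small for large $x$, so $Q_i^{N_i}(A_{N_i})\ge2/3$ by (4.1).

Put $\Lambda_i=\prod_{l\le N_i}(1+y_i(X_l))$. For $|y|\le1/2$ we have

$$(1+y)\log(1+y)\le y+y^2/2+|y|^3,\qquad(1+y)\log^2(1+y)\le y^2.$$

Under $Q_i^{N_i}$, therefore, $\log\Lambda_i$ has mean at most $x^2/2+1$ and variance at most $x^2$. Chebyshev's inequality gives $Q_i^{N_i}(\Lambda_i>m)\le x^2/(3x-1)^2\le1/6$. Thus $W_i=\Lambda_i1_{A_{N_i}}1\{\Lambda_i\le m\}$ satisfies $E_\theta W_i\ge1/2$ and $E_\theta W_i^2\le m$. For $i<j$,

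$$E_\theta W_iW_j\le E_\theta\Lambda_i\Lambda_j=(1+E_\theta y_iy_j)^{N_i}\le\exp\big(x^2\sqrt{N_i/N_j}\big)\le2.$$

By the Cauchy–Schwarz inequality,

$$P_\theta\Big(\bigcup_{N\ge2^m}A_N\Big)\ge P_\theta\Big(\sum_iW_i>0\Big)\ge\frac{(m/2)^2}{m^2+2m^2}=\frac1{12}.$$

The left side tends to zero as $x\to\infty$. This proves (5.1). □

Now fix $\tau_N$ and $T_N$ satisfying (1.1). Call $\theta$ *good* if for every $\varepsilon>0$ there is an upper sequence $R_k$ such that for all large $k$,

$$P_t\big(r(T_N,\tau_N(t))>\varepsilon\big)\le\varepsilon\quad\text{whenever }N\in J_k,\ t\in\Theta,\ \sqrt N\,\|t-\theta\|_\theta\le2R_k.\tag{5.2}$$

**LEMMA 5.2.** *If $\theta$ is good and $\hat\theta_N$ is strongly efficient at $\theta$, then* (1.2) *holds.*

PROOF. Fix $\eta>0$ and apply Lemma 5.1 to $A_N=\{r(T_N,\tau_N(\theta))>\eta\}$. By (1.3), the events $\Omega_L=\{\sup_k(M_k(\theta)-\rho_k)<L\}$, $L=1,2,\ldots$, have a union of probability one.

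Fix $L$ and choose $0<\varepsilon<\min(\eta/3,e^{-L^2}/6)$. Take $R_k$ as in (5.2). The minimum of two upper sequences is an upper sequence, so we may assume $R_k\le k$. Since $R_k\to\infty$, (1.3) gives $M_k(\theta)\le2R_k$ for all large $k$, almost surely.

Consider such an outcome in $\Omega_L$, a large $k$ and $N\in J_k$. Regard the value $t=\hat\theta_N$ as a fixed parameter point. Since $\rho_k>0$, the segment from $t$ to $\theta$ contains a point $t'$ with

$$\sqrt N\,\|t'-\theta\|_\theta<\rho_k,\qquad\sqrt N\,\|t-t'\|_\theta\le L.$$

Both points lie in a small ball around $\theta$. Hence $H(P_t,P_{t'})\le LN^{-1/2}$ by (S1), and (5.2) applies to both.

Let $B_t=\{r(T_N,\tau_N(t))\le\varepsilon\}\in\mathscr A^N$ and define $B_{t'}$ similarly. By the definition of $\rho_k$ we have $P_{t'}(A_N^c)>1/4$. So $A_N^c$ meets $B_{t'}$, and $r(\tau_N(t'),\tau_N(\theta))\le\eta+\varepsilon$.

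If $B_t$ and $B_{t'}$ were disjoint, (4.1) would give $2\varepsilon\ge P_t(B_t^c)+P_{t'}(B_t)\ge e^{-L^2}/3$, contrary to the choice of $\varepsilon$. Therefore $r(\tau_N(t),\tau_N(t'))\le2\varepsilon$.

It follows that $\limsup_Nr(\tau_N(\hat\theta_N),\tau_N(\theta))\le2\eta$ almost surely on each $\Omega_L$. As $\eta$ is arbitrary, the lemma is proved. □

PROOF OF SUFFICIENCY. Lemma 5.2 of Putter and van Zwet (1996) states the following. If the $\tau_N$ are continuous and $T_N$ is consistent, then for all $\theta$ outside a set of the first category, every $\varepsilon>0$ and every $\delta_N\searrow0$,

$$\sup\{P_t(r(T_N,\tau_N(t))\ge\varepsilon):H(P_t,P_\theta)\le\delta_N\}\to0.$$

Taking $\delta_N=N^{-1/4}$, we see that each such $\theta$ is good, with $R_k=k$. Our Lemma 5.2 completes the proof. □

## 6. Proof of necessity in Theorem 1.1 and of Theorem 1.2(ii)

We assemble counterexamples from finite pieces, by the classical method of condensation of singularities. Fix $\hat\theta_N$ and a set $K\subset\Theta$.

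DEFINITION. A *$(\delta,p)$-trap at $\theta_0$* consists of a finite set $\mathscr J$ of sample sizes and, for $N\in\mathscr J$, continuous maps $\tau_N:\Theta\to[0,1]$ vanishing near $\theta_0$ and $[0,1]$-valued statistics $T_N$, such that

$$P_\theta\Big(\max_{N\in\mathscr J}|T_N-\tau_N(\theta)|>\delta\Big)\le\delta\quad\text{for all }\theta\in K,\tag{6.1}$$

$$P_{\theta_0}\Big(\max_{N\in\mathscr J}\tau_N(\hat\theta_N)=1\Big)>p.\tag{6.2}$$

**LEMMA 6.1.** *In any model, let $\theta_1,\theta_2,\ldots$ be dense in an open set $V$. Suppose there are $(2^{-j},p_j)$-traps at $\theta_j$ with disjoint sets of sample sizes, and put $\tau_N=T_N=0$ for all other $N$. Then $T_N-\tau_N(\theta)\to0$ $P_\theta$-a.s. for every $\theta\in K$. For all $\theta$ in a dense $G_\delta$ subset of $V$,*

$$P_\theta\big(\tau_N(\hat\theta_N)-\tau_N(\theta)=1\text{ infinitely often}\big)\ge\liminf_jp_j.$$

PROOF. The first assertion follows from the Borel–Cantelli lemma. By (4.1), $\theta_j$ has an open neighborhood $U_j\subset V$ on which the maps of the $j$th trap vanish and the probability in (6.2) exceeds $p_j$. By the category theorem, $\bigcap_n\bigcup_{j\ge n}U_j$ is a dense $G_\delta$ in $V$. At each of its points the second assertion follows from Fatou's lemma. □

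We write $\chi(x)=\min(1,\max(x,0))$.

**LEMMA 6.2.** *Let $\hat\theta_N$ be strongly universal and $\varepsilon>0$. Every nonempty open $V\subset\Theta$ contains a nonempty open set $U$ for which there are $B$ and $n$ such that*

$$P_\theta(M_k(\theta)>\rho_k+B\text{ for some }k\ge n)\le\varepsilon\tag{6.3}$$

*for all $\theta\in U$ and all upper sequences with $\sum_ke^{-\rho_k^2/2}\le1$.*

PROOF. Suppose this fails for $V$. After shrinking $V$, we may assume that its closure lies in the interior of a compact ball $K\subset\Theta$. Given a nonempty open $U\subset V$ and $\delta>0$, we construct a $(\delta,\varepsilon)$-trap at a point of $U$, with arbitrarily large sample sizes.

Take $L$ large and then $n\ge L$ large. How large will depend only on $\delta$ and $K$. By assumption there are $\theta_0\in U$, a sequence with $\sum_ke^{-\rho_k^2/2}\le1$, and $n'\ge n$ such that

$$P_{\theta_0}(M_k(\theta_0)>\rho_k+3L\text{ for some }n\le k\le n')>\varepsilon.$$

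Put $\sigma_k=\min\{k,\inf_l(\rho_l+|k-l|)\}$. Then $\sigma_k\le\rho_k$, $|\sigma_{k+1}-\sigma_k|\le1$, and

$$\sum_ke^{-\sigma_k^2/2}\le\sum_ke^{-k^2/2}+\sum_le^{-\rho_l^2/2}\sum_ke^{-(k-l)^2/2}\le5.$$

Let $w_k=\sigma_k+2L$. For $N\in J_k$ with $n\le k\le n'$, define

$$\tau_N(t)=\chi\Big(\frac{\sqrt N\,\|t-\theta_0\|_{\theta_0}-w_k}L\Big),\qquad T_N=\tau_N(\theta_N^*).$$

Then (6.2) holds with $p=\varepsilon$.

To check (6.1), fix $\theta\in K$ and put

$$v_k=2^{k/2}\|\theta-\theta_0\|_{\theta_0},\qquad Z_k=\max_{N\in J_k}\sqrt N\,\|\theta_N^*-\theta\|_{\theta_0}.$$

For $N\in J_k$ we have $v_k\le\sqrt N\,\|\theta-\theta_0\|_{\theta_0}\le2v_k$. Moreover

$$Z_k\le(1+C|\theta-\theta_0|^\gamma)M_k^*(\theta)\le C_0M_k^*(\theta),$$

with constants depending only on $K$. Say that block $k$ has an *error* if $|T_N-\tau_N(\theta)|>\delta$ for some $N\in J_k$. We bound the error probabilities by (4.4). Its terms $Ce^{-ck}$ add up to $O(e^{-cn})$, and for the remaining terms we distinguish three cases.

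*Case* (i): $v_k\le1$. Here $\tau_N(\theta)=0$, so an error requires $Z_k>w_k-2$. Since $|\theta-\theta_0|\le C2^{-k/2}$ and $\sigma_k+L\le2k$, this forces $M_k^*(\theta)>\sigma_k+L$. These blocks contribute at most $5\exp(-(L-C)^2/2)$.

*Case* (ii): $v_k>1$ and $v_k/w_k\notin(1/4,3)$. If $v_k\le w_k/4$, then $\tau_N(\theta)=0$ and an error requires $Z_k>w_k/2$. If $v_k\ge3w_k$, then $w_k+L\le v_k/2$, so $\tau_N(\theta)=1$ and an error requires $Z_k>v_k/2$. Either way $Z_k>\max(L,v_k/2)$. As $v_{k+1}=\sqrt2\,v_k$, these blocks contribute at most

$$\sum_{i\ge0}\exp\Big(-\tfrac12\big(\max(L,2^{i/2-1})/C_0-C\big)^2\Big).$$

*Case* (iii): $1/4<v_k/w_k<3$. Since $w_{k+1}\le(1+1/(2L))w_k$, the ratio $v_k/w_k$ grows by a factor of at least $4/3$ at each step when $L\ge9$. There are thus at most nine such blocks. An error requires $Z_k>\delta L$, so they contribute at most $9\exp(-(\delta L/C_0-C)^2/2)$.

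All three bounds tend to zero as $L\to\infty$, uniformly in $\theta$, $\theta_0$ and the sequence $\rho_k$. This proves (6.1).

Let $U$ run through a countable base of $V$, choose traps on disjoint ranges of blocks, and apply Lemma 6.1. It remains to verify (1.1) for $\theta\notin K$. If $N\in J_k$ belongs to the $j$th trap, then $\tau_N(t)=1$ whenever $\sqrt N\,\|t-\theta_j\|_{\theta_j}\ge4k$. Hence for all large $N$, $\tau_N$ is constant on a fixed neighborhood of $\theta$. As $\theta_N^*\to\theta$ almost surely, $T_N=\tau_N(\theta)$ eventually.

Thus $\tau_N$ is continuous and strongly estimable, while (1.2) fails on a dense $G_\delta$ subset of $V$. Such a set is not of the first category, and we have a contradiction. □

PROOF OF NECESSITY. The union $G_\varepsilon$ of the sets $U$ in Lemma 6.2 is open and dense. Making finitely many terms of an upper sequence infinite reduces its sum below $1$ without affecting (1.3). Hence, for $\theta\in G_\varepsilon$, the supremum in (1.3) is infinite with probability at most $\varepsilon$. So $\hat\theta_N$ is strongly efficient on $\bigcap_mG_{1/m}$, whose complement is of the first category. □

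REMARK 6.1. The law of the statistic $T_N$ constructed above is continuous in $\theta$, and the point mass at $T_N$ estimates it strongly consistently. By (6.1), its Prohorov distance from the point mass at $\tau_N(\theta)$ tends to zero uniformly on $K$. If $\hat\theta_N$ is strongly consistent and $\theta\in V$, then $\hat\theta_N\in K$ eventually. So the bootstrap for $T_N$ fails on the same dense $G_\delta$. In Section 8 we have $K=\Theta$, and the argument needs no assumption on $\hat\theta_N$.

PROOF OF THEOREM 1.2(ii). Let $\theta\in G_{1/2}$, with $B$ and $n$ as in (6.3). Fix $x\ge0$, let $E_N$ be the event in (1.5), and suppose $0<p<\limsup_NP_\theta(E_N)$.

The event $E_N$ belongs to the $\sigma$-algebra $\mathscr E_N$ of events invariant under permutations of the first $N$ observations. For every event $F$, reverse martingale convergence and the Hewitt–Savage law give

$$|P_\theta(F\cap E_N)-P_\theta(F)P_\theta(E_N)|\le E_\theta|P_\theta(F\mid\mathscr E_N)-P_\theta(F)|\to0.$$

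With $m=\lfloor e^{x^2/2}\rfloor$, we can therefore choose $N_1,\ldots,N_m$ successively, in distinct blocks $J_k$ with $k\ge n$, so that $P_\theta(\bigcap_iE_{N_i}^c)\le(1-p)^m$.

Apply (6.3) with $\rho_k=x$ on these blocks and $\rho_k=\infty$ elsewhere. We find $(1-p)^m\ge1/2$, so $p\le1/m\le2e^{-x^2/2}$. This is (1.5).

Every limit law of $\sqrt N\,I_\theta^{1/2}(\hat\theta_N-\theta)$ consequently gives mass at most $2e^{-x^2/2}$ to $\{|z|>x+B\}$. This excludes a normal law with variance above $1$ in some direction. Suppose the limit is the law of $Z+W$, with $Z$ standard normal and independent of $W$. Projection on the direction of $W$ gives

$$P(|Z+W|>x+B)\ge P(|W|>B+1)\,(1-\Phi(x-1)),$$

where $\Phi$ is the standard normal distribution function. Letting $x\to\infty$ shows that $|W|\le B+1$ almost surely. □

## 7. Proof of Theorem 1.3

We use the following theorem of Marcinkiewicz [cf. Stein (1970), Chapter I, Section 2.3]. If $F\subset\mathbb R^d$ is closed and $d_F$ is the distance to $F$, then for almost every $\theta\in F$,

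$$\int_{|t-\theta|\le1}d_F(t)\,|t-\theta|^{-d-1}\,dt<\infty.\tag{7.1}$$

PROOF OF (i). By Lemma 5.2 it suffices to show that almost every $\theta$ is good. Fix a compact $K$, $\varepsilon>0$ and $n$. Let $F$ be the closure of

$$\{t\in K:P_t(r(T_N,\tau_N(t))>\varepsilon/2)\le\varepsilon/2\text{ for all }N\ge n\}.$$

These sets cover $K$ as $n$ varies, and countably many $K$ and $\varepsilon$ suffice. So we need only verify (5.2) at points $\theta\in F$ satisfying (7.1).

By $\sqrt N$-equicontinuity and (4.1), there is a $\delta>0$ such that for large $N$, the inequality in (5.2) holds whenever $d_F(t)<2\delta N^{-1/2}$. Put $\delta_k=\delta2^{-k/2}$. Let $t_k$ be a point of $\{d_F\ge\delta_k\}\subset\mathbb R^d$ nearest to $\theta$, and let $h_k=|t_k-\theta|$. Then $d_F(t_k)=\delta_k\le h_k$.

On the ball with center $t_k$ and radius $\delta_k/10$ we have $0.9\delta_k\le d_F\le1.1\delta_k$, so these balls are disjoint. If $h_k\le1/2$, the $k$th ball contributes at least $c(\delta_k/h_k)^{d+1}$ to (7.1). If $h_k>1/2$, then $\delta_k/h_k<2\delta_k$. Hence $\sum_k(\delta_k/h_k)^{d+1}<\infty$, and $R_k=c'2^{k/2}h_k$ is an upper sequence for every $c'>0$.

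For small $c'$ and $N\in J_k$, the condition $\sqrt N\,\|t-\theta\|_\theta\le2R_k$ implies $|t-\theta|<h_k$. Then $d_F(t)<\delta_k<2\delta N^{-1/2}$, which proves (5.2). □

PROOF OF (ii). Give $\theta$ a distribution $\pi$ equivalent to Lebesgue measure on $\Theta$, and let $\mathbb P$ be the joint law of $\theta$ and the observations. By domination and Fubini's theorem, $\mathbb P(\hat\theta_N=\theta)=0$. By consistency, a subsequence of $\hat\theta_N$ tends to $\theta$ almost surely. So, almost surely, every neighborhood of $\theta$ contains infinitely many distinct values of $\hat\theta_N$.

Let $G\subset\Theta$ be open, $n\ge0$ and $0<\eta<1$. We claim that there are $n'>n$ and a continuous $g:\Theta\to[0,1]$ with compact support in $G$ such that

$$\pi(\operatorname{supp}g)\le4\eta,\qquad\mathbb P\Big(\theta\in G,\ \max_{n<N\le n'}g(\hat\theta_N)<1\Big)\le4\eta.\tag{7.2}$$

Choose $m$ with $(1-\eta)^m\le\eta$. Then choose $n'$, a compact $K\subset G$ and $\delta>0$ with the following property. Apart from an event of probability at most $\eta$, $\theta\in G$ implies that $m$ of the values $\hat\theta_N$, $n<N\le n'$, lie in $K$ at mutual distances above $\delta$.

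Partition $K$ into finitely many Borel sets of diameter below $\delta$. Select each independently with probability $\eta$, and let $A$ be the union of those selected. The expectation of

$$\pi(A)+\mathbb P(\theta\in G,\ \hat\theta_N\notin A\text{ for all }n<N\le n')$$

is at most $3\eta$. Fix an $A$ for which this sum is at most $3\eta$. By inner regularity of the laws of the $\hat\theta_N$, we may replace $A$ by a compact subset while increasing the second term by at most $\eta$. A function $g$ equal to $1$ on this subset, with support in a sufficiently small neighborhood of it, satisfies (7.2).

Apply the claim successively, starting from $n_0=0$. At step $j$ use $n=n_{j-1}$, the number $\eta2^{-j}$, and the complement $G$ of the previous supports. This gives $n_j$ and $g_j$. Put $\tau_N^{(\eta)}=g_j$ for $n_{j-1}<N\le n_j$.

The supports are disjoint, so $\tau_N^{(\eta)}\to0$ everywhere. Their union has $\pi$-measure at most $4\eta$. By (7.2) and the Borel–Cantelli lemma, $\limsup_N\tau_N^{(\eta)}(\hat\theta_N)=1$ with $\mathbb P$-probability at least $1-4\eta$. By Fubini's theorem, $\tau_N=\sum_{i\ge1}2^{-i}\tau_N^{(2^{-i})}$ has the required properties. □

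## 8. Proof of Theorem 1.4

Put $\alpha=(\sqrt a-\sqrt b)^2$ and $\kappa=(a-b)\log(a/b)$. Then $H^2(P_t,P_\theta)=2\alpha|t-\theta|$. The inequality $\log(x/y)>2(x-y)/(x+y)$ for $x>y>0$, applied to $\sqrt a$ and $\sqrt b$, gives $\kappa>4\alpha$. Fix $\lambda$ and $\xi\in(0,1)$ with

$$4\alpha<\lambda<\kappa\xi.\tag{8.1}$$

We shall see that every estimator errs by $u/N$ with average probability of order at least $e^{-4\alpha u}$. Yet at any one point, such a displacement can be detected by a test with level of order $e^{-\lambda u}$.

Let $\tilde\theta_N$ maximize the likelihood over $\Theta\cap N^{-1}\mathbb Z$, for $N\ge3$. We bound its tails as in Ibragimov and Has'minskii (1981). Write $\Lambda(t)=\prod_{i\le N}(p_t/p_\theta)(X_i)$ and let $t_0$ be a grid point within $1/N$ of $\theta$. Then $E_\theta\Lambda(t)^{1/2}\le e^{-\alpha N|t-\theta|}$ and $E_\theta\Lambda(t_0)^{-1}\le C$.

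If $N|\tilde\theta_N-\theta|\ge x$, then either $\Lambda(t_0)<e^{-\alpha x}$, or $\Lambda(t)\ge e^{-\alpha x}$ for a grid point with $N|t-\theta|\ge x$. Markov's inequality and summation over the grid give

$$P_\theta(N|\tilde\theta_N-\theta|\ge x)\le Ce^{-\alpha x/2}\quad\text{for all }\theta\in\Theta,\ N\ge3,\ x\ge0.\tag{8.2}$$

In particular, $P_{\tilde\theta_N}$ is $\sqrt N$-Hellinger-consistent.

Now let $\hat\theta_N$ be arbitrary and let $U$ be an open interval with closure in $\Theta$. Let $\mathbb P$ be the joint law of $\theta$ and the observations when $\theta$ is uniform on $U$.

**LEMMA 8.1.** *For $u>0$, put $E_N=\{N|\hat\theta_N-\theta|\ge u\}$ and $q=\frac14e^{-4\alpha u}$. For every event $F$ in the joint space,*

$$\liminf_N\mathbb P(F\cap E_N)\ge q\,\mathbb P(F).$$

PROOF. It suffices to take $F=U'\times A$, where $U'\subset U$ is an interval and $A$ depends on $X_1,\ldots,X_l$. Indeed, finite disjoint unions of such sets approximate every event.

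Let $\theta'=\theta+2u/N$ and write $E_N(\theta)$ for the section of $E_N$ at $\theta$. The sets $E_N(\theta)$ and $E_N(\theta')$ cover the sample space. Applying (4.1) to the last $N-l$ observations, we find

$$P_\theta(A\cap E_N(\theta))+P_{\theta'}(A\cap E_N(\theta'))\ge\frac12\Big(1-\frac{2\alpha u}N\Big)^{2N}\int_A\min(p_\theta^{\otimes l},p_{\theta'}^{\otimes l})\,d\mu^l.$$

The right side tends to $2qP_\theta(A)$. Integrate over $\theta\in U'$ with respect to the uniform distribution on $U$. The left side becomes $2\,\mathbb P(F\cap E_N)+o(1)$, and the lemma follows. □

For $u>0$, choose $R\ge u$ so that the bound in (8.2) at $x=R$ is at most $e^{-\lambda u}$. Let $\theta_0\in U$, and let $N\geq3$ be so large that $U\pm\xi u/N\subset\Theta$. Let $A_N$ be the event that $N|\tilde\theta_N-\theta_0|\ge R$ or that one of the two likelihood ratios $\prod_{i\le N}(p_{\theta_0\pm\xi u/N}/p_{\theta_0})(X_i)$ exceeds $e^{\lambda u}$. Define

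$$\tau_N(t)=\chi\Big(\frac{N|t-\theta_0|-\xi u}{(1-\xi)u}\Big),\qquad T_N=1_{A_N}\tau_N(\tilde\theta_N),\tag{8.3}$$

and put $z_0=\min\{\xi u,e^{-2\lambda u}/(2\alpha)\}$.

**LEMMA 8.2.** *Fix $\delta>0$ and let $e_N(\theta)=P_\theta(|T_N-\tau_N(\theta)|>\delta)$. If $u$ is sufficiently large, then $e_N(\theta)\le\delta/2$ for all $\theta\in\Theta$ and all $N$ and $\theta_0$ as above. Moreover, $e_N(\theta)\le4e^{-\lambda u}$ unless $z_0<N|\theta-\theta_0|<2R$.*

PROOF. Put $z=N|\theta-\theta_0|$. By (8.2), the probability that $|\tau_N(\tilde\theta_N)-\tau_N(\theta)|>\delta$ tends to zero uniformly as $u\to\infty$. If $z\le\xi u$, this proves the first assertion, because $\tau_N(\theta)=0\le T_N\le\tau_N(\tilde\theta_N)$.

Suppose $\theta>\theta_0+h$, where $h=\xi u/N$. The function $\log(p_{\theta_0+h}/p_{\theta_0})$ equals $-\log(a/b)$ on $[\theta_0,\theta_0+h)$, where $p_\theta=b$. It equals $\log(a/b)$ on $[\theta_0+\frac12,\theta_0+\frac12+h)$, where $p_\theta=a$, and vanishes elsewhere. Under $P_\theta$ the log likelihood ratio thus has mean $\kappa\xi u$ and variance at most $2\xi u\log^2(a/b)$.

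By (8.1) and Chebyshev's inequality, $P_\theta(A_N)\to1$ uniformly as $u\to\infty$. The case $\theta<\theta_0-h$ is symmetric. This proves the first assertion.

Markov's inequality and (8.2) give $P_{\theta_0}(A_N)\le3e^{-\lambda u}$. If $z\le z_0$, then by (4.1),

$$e_N(\theta)\le P_\theta(A_N)\le3e^{-\lambda u}+\sqrt{2\alpha z}\le4e^{-\lambda u}.$$

If $z\ge2R$, then $T_N=\tau_N(\theta)=1$ unless $N|\tilde\theta_N-\theta|\ge R$, so $e_N(\theta)\le e^{-\lambda u}$. □

PROOF OF THEOREM 1.4. Fix $\delta\in(0,1)$ and put $m=\lfloor\delta e^{\lambda u}/8\rfloor$. By (8.1), $mq\to\infty$ as $u\to\infty$. Choose $u$ so large that Lemma 8.2 applies and $(1-q/2)^m<\delta$.

By Lemma 8.1 we can successively choose arbitrarily large $N_1<\cdots<N_m$, with $N_{i+1}/N_i>2R/z_0$, such that

$$\mathbb P\Big(\bigcap_{i\le m}E_{N_i}^c\Big)\le(1-q/2)^m<\delta.$$

Hence there is a $\theta_0\in U$ with $P_{\theta_0}(\bigcup_iE_{N_i}(\theta_0))>1-\delta$. For this $\theta_0$ and $\mathscr J=\{N_1,\ldots,N_m\}$, the maps (8.3) satisfy (6.2) with $p=1-\delta$.

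For every $\theta\in\Theta$, at most one $i$ has $z_0<N_i|\theta-\theta_0|<2R$. Lemma 8.2 therefore gives

$$\sum_ie_{N_i}(\theta)\le\delta/2+4me^{-\lambda u}\le\delta.$$

So every interval contains a point with a $(\delta,1-\delta)$-trap, for $K=\Theta$ and with arbitrarily large sample sizes. Lemma 6.1, with $V=\Theta$ and $p_j=1-2^{-j}$, completes the proof. □
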